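# Which Interaction Orders Make Nonlinear ICA Identifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent sources cannot be recovered from a single distribution when the mixing function is arbitrary. Finding large nonlinear classes for which they can be recovered is a long-standing problem. We settle its generic form for the hierarchy of functional ANOVA models. Say that a decoder of $d$ sources has *order* at most $k$ if it is a sum of functions of at most $k$ sources each. For every $k\le d-1$, an arbitrarily small random perturbation of such a decoder makes the sources almost surely identifiable among all $C^1$ models of that order. At $k=d$, identifiability always fails. The result needs no auxiliary variables, Jacobian sparsity, non-Gaussianity or extra observed dimensions, and it extends to dependent sources. For an arbitrary unknown pattern of interactions, we determine exactly which sources are identifiable. We also prove Hölder stability, which gives polynomial sample complexity in fixed dimension.

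## 1 Introduction

Unsupervised representation learning tries to find the factors that generated the data. When does one data distribution determine them? For linear mixtures of independent sources, the answer is classical (Comon, 1994). For arbitrary nonlinear mixtures, it never does (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

Much less is known between these extremes. The aim, as framed by Buchholz et al. (2022), is to find classes of decoders that are identifiable and as large as possible. Known results impose geometric rigidity, zeros in the Jacobian, or special source distributions. Another line of work limits how sources interact. It covers additive decoders (Lachapelle et al., 2023) and quadratic cross terms (Brady et al., 2025), under rank conditions on higher derivatives.

Our **goal** is to determine how much interaction identifiability can tolerate when the interactions are arbitrary functions.

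The usual proofs require first and higher derivatives of the decoder to be linearly independent at a point. This cannot hold in the basic setting of $d$ sources and $d$ observations, where the first derivatives already span the space. Counting parameters does not apply directly either, because a competing model has infinitely many.

We instead restrict the competing model to a finite grid in *its own* coordinates. On a grid of $N$ points, a model that lacks the corresponding interaction has only $o(N)$ degrees of freedom. The true latent positions of the points add $dN$ unknowns. Matching the observations and their density imposes $(d+1)N$ equations. We show that entanglement makes these equations independent, so that generically they have no solution. Our **main contributions** are:

1. In Sections 2 and 3, we formulate source recovery under a preference for few interactions, in a smoothed-analysis setting.
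2. In Sections 4.1 and 4.2, we prove that order $k$ is generically identifiable exactly when $k\le d-1$. To our knowledge, this is the first identifiability theorem for square decoders with dense Jacobians that are built from arbitrary functions of $d-1$ variables.
3. In Section 4.3, we give a necessary and sufficient condition for recovering each source under any unknown interaction pattern.
4. In Sections 4.4 and 5, we prove stability and a finite-sample guarantee that tolerates misspecification.

## 2 Formulation of Source Recovery

Throughout, $m\ge d\ge2$. A *box* is a product of intervals, possibly unbounded.

**Definition 2.1 (Model).** A *model* $(f,p)$ consists of a positive continuous probability density $p$ on an open box $Z\subseteq\mathbb R^d$ and a $C^1$ embedding $f:Z\to\mathbb R^m$. We observe $x=f(z)$ with $z\sim p$, and write $P_{f,p}$ for its law. It is an *ICA model* if $p$ is a product density.

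**Definition 2.2 (Equivalence and recovery).** A model $(g,q)$ on a box $Y$ is *equivalent* to $(f,p)$ if $g(Y)=f(Z)$ and $P_{g,q}=P_{f,p}$. Then $h=f^{-1}\circ g$ is a $C^1$ diffeomorphism from $Y$ to $Z$, and

$$q(y)=p(h(y))\,|\det Dh(y)|.\tag{1}$$

The model *recovers* $z_i$ if $h_i$ depends on a single coordinate of $y$. It is *disentangled* if it recovers every $z_i$.

A disentangled model thus finds the sources up to permutation and invertible scalar maps. Independence alone does not enforce this.

**Lemma 2.3 (Non-identifiability; Hyvärinen & Pajunen, 1999).** Let $(f,p)$ be an ICA model and $i\ne j$. There is a $C^1$ diffeomorphism $h$ of $Z$, acting on the pair $(z_i,z_j)$ alone, such that $(f\circ h,p)$ is equivalent to $(f,p)$ and recovers neither $z_i$ nor $z_j$.

To construct $h$, make the pair uniform on $(0,1)^2$ using its distribution functions. Then rotate concentric circles by a smooth angle that equals $\pi/4$ near the center and zero outside a small disc, and transform back.

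## 3 Measures of Interaction

For a function $F$ on a box and a nonempty $T\subseteq[d]$, define the mixed difference

$$\square_TF(z,z')=\sum_{R\subseteq T}(-1)^{|T|-|R|}F(z'_R,z_{[d]\setminus R}).$$

**Definition 3.1 (Interactions).** $F$ is *$T$-free* if $\square_TF\equiv0$. We write $\operatorname{Int}(F)$ for the family of nonempty sets $T$ such that $F$ is not $T$-free.

For smooth $F$, being $T$-free means that $(\prod_{i\in T}\partial_i)F=0$.

A *pattern* is a family $\Delta$ of nonempty subsets of $[d]$ that contains all singletons and is closed under taking nonempty subsets. Its maximal members are its *facets*. We have $\operatorname{Int}(F)\subseteq\Delta$ exactly when $F$ is a sum of functions $F_S(z_S)$ over the facets $S$ (Appendix B). Let $\Delta_k$ be the pattern of all nonempty sets of size at most $k$.

**Definition 3.2 (Pattern and order of a model).** Put

$$\operatorname{Pat}(g,q)=\begin{cases}\operatorname{Int}(g)\cup\operatorname{Int}(\log q),&m=d,\\ \operatorname{Int}(g),&m>d.\end{cases}$$

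The *order* of the model is the largest size of a set in its pattern.

For ICA models, the pattern is always $\operatorname{Int}(g)$. For dependent sources with $m=d$, the density has to be counted: otherwise the identity decoder would explain every positive continuous density on $\mathbb R^d$ with order one.

We express genericity through smoothed analysis (Spielman & Teng, 2004). Fix

$$n=2d(d^2+d+1),\qquad N_*=n^d.$$

Call a centered Gaussian field with $C^2$ paths *nondegenerate* if its values and gradients at any $N\le N_*$ distinct points have a nonsingular joint covariance matrix.

**Definition 3.3 (Smoothed decoder).** Let $f_0\in C^2(Z;\mathbb R^m)$ satisfy $\operatorname{Int}(f_0)\subseteq\Delta$, and let $0<\sigma\le1$. A *smoothed decoder with pattern $\Delta$* is

$$f(z)=f_0(z)+\sigma\sum_{S\text{ facet of }\Delta}W_S(z_S),$$

where the coordinates of all the maps $W_S:\mathbb R^S\to\mathbb R^m$ are independent nondegenerate fields.

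The perturbation has *exponent* $\nu\ge1$ if there is $c_0>0$ with the following property. For every $\delta\in(0,1]$ and all $\delta$-separated points of $[0,1]^S$, the covariance matrices above have eigenvalues at least $(c_0\delta^\nu)^2$.

Appendix B verifies these conditions for a finite-dimensional family, for the Gaussian kernel, and for Matérn kernels. If $f_0$ is bi-Lipschitz and $Z$ is bounded, then $f$ is an embedding with probability tending to one as $\sigma\to0$. For the finite-dimensional family, this also holds on $Z=\mathbb R^d$.

## 4 Theoretical Analysis

We first record what a bound on the order cannot achieve (Section 4.1). We then state the main theorem (Section 4.2), its version for general patterns (Section 4.3), and its quantitative form (Section 4.4). Proofs are in Appendix C.

From Section 4.2 on, $p$ is any positive, locally Lipschitz density, fixed before the perturbation is drawn. Competing models are not assumed generic, and they may depend on the perturbation.

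### 4.1 Limits of an Order Constraint

**Proposition 4.1 (Obstructions).**

1. Every ICA model of order $k$ has an equivalent ICA model of order at most $\min(k+1,d)$ that is not disentangled.
2. Let $2\le k\le d-1$. For every product density, some ICA model of order $k$ with that density has an equivalent ICA model of order at most $k$ that is not disentangled. For $k=1$, the same holds with Gaussian sources.

So order $d$ is never identifiable, and a learner cannot be allowed even one order more than the truth. For $k\ge2$, no assumption on the marginals of independent sources can identify every decoder. Some decoders must be excluded.

### 4.2 Conditions for Identifiability

The next theorem shows that excluding a null set of decoders is enough.

**Theorem 4.2 (Identifiability below full order).** Let $1\le k\le d-1$, and let $f$ be a smoothed decoder with pattern $\Delta_k$. Almost surely, if $f$ is an embedding, then:

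1. every model equivalent to $(f,p)$ has order at least $k$;
2. every equivalent model of order $k$ is disentangled.

Whenever $(f,p)$ itself has order at most $k$, a learner that minimizes the order therefore recovers all sources, without knowing $k$. This covers three settings.

- **Nonlinear ICA.** The sources are independent and $m=d$ is allowed. They may all be Gaussian or uniform. At $k=d-1$, the only structural constraint on a smooth decoder is $\partial_1\cdots\partial_d f=0$.
- **Dependent sources.** It suffices that $\operatorname{Int}(\log p)\subseteq\Delta_k$. This includes Bayesian networks with at most $k-1$ parents per node, whose variables are then identified without interventions.
- **One extra output.** If $m\ge d+1$, the dependence among sources is unrestricted. For $k=1$, the rank condition of Lachapelle et al. (2023) requires $m\ge2d$.

**Remark 4.3.** With the finite-dimensional perturbation of Appendix B, the theorem applies to every $f_0$ and Lebesgue-almost every coefficient vector. The competitors still range over a nonparametric class.

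### 4.3 Impact of the Interaction Pattern

Now suppose that only some groups of sources interact, and that the learner does not know which. Let $\operatorname{cl}(i)$ be the intersection of the facets that contain $i$. Two distinct indices are *twins* if they lie in exactly the same facets.

**Theorem 4.4 (Exact criterion).** Let $\Delta$ be any pattern and $f$ a smoothed decoder with that pattern. If $m=d$, assume $\operatorname{Int}(\log p)\subseteq\Delta$. Call an equivalent model *minimal* if its pattern has at most $|\Delta|$ members. Almost surely, if $f$ is an embedding, then:

1. $(f,p)$ is minimal, and the pattern of every minimal model is a relabeling of $\Delta$;
2. all minimal models recover $z_i$ if and only if $\operatorname{cl}(i)=\{i\}$;
3. if $p$ is a product, all minimal ICA models recover $z_i$ if and only if $i$ has no twin.

For example, take the facets $\{1,2\}$ and $\{2,3\}$. Without independence, only $z_2$ is identifiable. With independence, all three sources are.

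### 4.4 Stability of Recovery

Let $m=d$ and $Q=[0,1]^d$. Let $\mathcal M(k,B)$ be the class of models $(g,q)$ on $(0,1)^d$, of order at most $k$, that satisfy

$$\|g\|_{C^2(Q)}\le B,\qquad |g(y)-g(y')|\ge |y-y'|/B,\qquad \operatorname{Lip}(\log q)\le B.$$

Models in this class may have different supports. Define the encoder $\hat y=g^{-1}$ on $g(Q)$, and let it output the center of $Q$ elsewhere. Its recovery error is

$$\operatorname{err}(g)=\inf_{\pi,\varphi}\ \mathbb E_{z\sim p}\max_i\big|z_i-\varphi_i\big(\hat y_{\pi(i)}(f(z))\big)\big|,$$

where $\pi$ ranges over permutations and the $\varphi_i:[0,1]\to[0,1]$ are monotone.

**Theorem 4.5 (Hölder stability).** Let $1\le k\le d-1$ and $0<\beta<1$. Let $f$ be a smoothed decoder with $f_0\in C^2(Q)$, pattern $\Delta_k$ and exponent $\nu$. With probability at least $1-\beta$, if $(f,p)\in\mathcal M(k,B)$, then every $(g,q)\in\mathcal M(k,B)$ satisfies

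$$\operatorname{err}(g)\le\frac{C}{\sqrt{\beta\sigma}}\operatorname{TV}(P_{g,q},P_{f,p})^{\gamma},\qquad \gamma=\frac1{4(d+1)(1+\nu(d+1))}.$$

The constant $C$ depends only on $d,B,\nu,c_0$.

## 5 Algorithmic Implications

### 5.1 Interaction Penalties

Consider a normalizing flow $g$ with a factorized prior $q$. The penalty

$$\sum_{|T|=k+1}\mathbb E_{y,y'\sim q}\,|\square_Tg(y,y')|^2,$$

with $y,y'$ independent, vanishes exactly when $g$ has order at most $k$. For $k=1$, it is a finite-difference form of the Hessian penalty (Peebles et al., 2020). In the setting of Theorem 4.2, every equivalent flow with zero penalty is disentangled. The same holds for architectures that enforce the constraint by summing subnetworks with $k$ inputs each.

### 5.2 Recovery from Samples

**Corollary 5.1 (Finite samples and misspecification).** There is an estimator $(\hat g,\hat q)$, depending only on $d,k,B$ and the data, with the following property. Suppose that the event of Theorem 4.5 holds and $(f,p)\in\mathcal M(k,B)$. Given $M$ independent samples from any density within total variation distance $\alpha$ of $P_{f,p}$,

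$$\mathbb E\operatorname{err}(\hat g)\le\frac{C}{\sqrt{\beta\sigma}}\big(\alpha+M^{-1/(k+2)}\big)^{\gamma}.$$

For $\alpha=0$ and fixed $d,B,\nu,c_0$, error $\varepsilon$ is thus reached with a number of samples polynomial in $1/\varepsilon$, $1/\sigma$ and $1/\beta$.

## 6 Limitations and Future Work

Several questions remain. (i) Our guarantees are generic. Proposition 4.1 shows that exceptions exist, and we give no test for whether a particular decoder is one. (ii) The estimator searches a large net, and we do not claim computational efficiency. (iii) We have not optimized $\gamma$ or the dependence of the constants on $d$. (iv) The theory assumes injective, noiseless decoding, apart from the misspecification allowed in Corollary 5.1.

## A Related Work

**Identifiable nonlinear ICA.** Auxiliary variables give identifiability under arbitrary mixing (Hyvärinen et al., 2019; Khemakhem et al., 2020). With a single distribution, results exist for post-nonlinear mixtures (Taleb & Jutten, 1999), conformal maps (Buchholz et al., 2022) and sparse Jacobians (Zheng et al., 2022). Orthogonal Jacobians are studied by Gresele et al. (2021), Buchholz et al. (2022) and Simon et al. (2026). Buchholz & Schölkopf (2024) prove robustness near isometries. Other results pair a decoder class with special sources: piecewise affine maps with mixture priors (Kivva et al., 2022), or analytic maps with Laplace-like densities (Manring & Huang, 2026). Those decoder classes may lie in our exceptional set, so our theorems do not subsume these results.

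**Restricted interactions.** The closest works are Lachapelle et al. (2023) and Brady et al. (2025). The latter use a different notion of order, under which the cross terms between blocks are polynomials. Ahuja et al. (2023) identify polynomial decoders up to affine maps under a full-column-rank condition on the coefficient matrix. Our cross terms are arbitrary functions, and $m=d$ suffices. The case $k=1$, $m=d+1$ is related to the Lie–Wirtinger theory of double translation hypersurfaces (Little, 1983).

**Techniques.** T. Zhang et al. (2025) use degree to choose among invertible re-encodings of Boolean latents in multi-task learning. They show that a bijection preserving the degree-one functions is a signed permutation. The last step of our proof of Theorem 4.2 is a smooth counterpart of that fact. Extracting a permutation from an invertible Jacobian and then counting interactions follows Lachapelle et al. (2022) and K. Zhang et al. (2024). The set $\operatorname{cl}(i)$ parallels the latter's intimate neighbors and the intersection condition of Zheng et al. (2022). Covering arguments for overdetermined random equations are standard (Sauer et al., 1991). The new step is the grid reduction, which makes such an argument apply to all nonparametric competitors at once.

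## B Preliminaries on Decompositions and Gaussian Fields

**Anchored decomposition.** For any fixed point $a$ of the box, inclusion–exclusion gives

$$F(z)=F(a)+\sum_{\emptyset\ne S\subseteq[d]}\square_SF(a,z),\tag{2}$$

and the term indexed by $S$ depends only on $z_S$ (see Kuo et al., 2010). A $T$-free function is $T'$-free for every $T'\supseteq T$. A function of $z_S$ is $T$-free unless $T\subseteq S$. These facts give the description of $\operatorname{Int}(F)$ in Section 3.

If $F$ is $C^1$ and $T$-free, then so is each partial derivative $T$-free. To see this, translate $z$ and $z'$ simultaneously in $\square_TF(z,z')=0$ and differentiate.

**Nondegenerate fields.** Let $H$ be the reproducing kernel Hilbert space of a field. Suppose that every vector $v$ of prescribed values and gradients at $u^1,\dots,u^N$ is attained by a function of $H$-norm at most $L|v|$. Then their covariance $\Sigma$ satisfies $\Sigma\succeq L^{-2}I$. Indeed, $v^\top\Sigma v$ is the squared dual norm of the corresponding functional, which takes the value $|v|^2$ on the interpolant of $v$.

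*(a) A finite-dimensional field.* With independent standard Gaussians $\xi_\alpha$, take

$$W(u)=e^{-|u|^2/2}\sum_{|\alpha|\le2N_*-1}\xi_\alpha\frac{u^\alpha}{\sqrt{\alpha!}}.$$

The polynomial $L_j(u)=\prod_{l\ne j}|u-u^l|^2/|u^j-u^l|^2$ equals one at $u^j$, and vanishes together with its gradient at the other points. Multiplying $e^{-|u|^2/2}L_j$ by an affine function prescribes any value and gradient at $u^j$. For $\delta$-separated points of the unit cube, $|\nabla L_j(u^j)|\le 2N/\delta$, so the resulting coefficients are $O(\delta^{-(2N-1)}|v|)$. The field is therefore nondegenerate, with exponent $2N_*-1$.

*(b) The Gaussian kernel.* The field with kernel $e^{-|u-u'|^2/2}$ is the field in (a) plus an independent remainder. It inherits the same bounds.

*(c) Matérn kernels.* With smoothness $\nu>2$, the paths are $C^2$ (Da Costa et al., 2023), and $H$ is the Sobolev space $H^{\nu+|S|/2}(\mathbb R^S)$ up to equivalence of norms (Wendland, 2005). Disjoint bumps of radius $\delta/2$, multiplied by affine functions, give $L=O(\delta^{-\nu})$. The exponent is $\nu$.

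## C Proofs

Section C.1 contains the grid argument. The remaining subsections prove the results in the order stated. The positive constants $c,C$ may change from line to line.

### C.1 Technical Lemmas

Fix a facet $S$ and a nonempty $T\subseteq[d]$. Let $\Gamma=\{0,\dots,n-1\}^T$ and $N=|\Gamma|\le N_*$. A *$T$-grid* at $y$ is a family

$$y^j=y+\sum_{a\in T}j_at_ae_a,\qquad j\in\Gamma,$$

with nonzero steps $t_a$. An array indexed by $\Gamma$ is *free* if all its mixed differences over the full set $T$ vanish. A $T$-free function restricts to a free array on every $T$-grid.

**Lemma C.1 (Free arrays have few parameters).** The free scalar arrays form a linear space of dimension at most $dN/n$.

*Proof.* Take the mixed difference between the indices $0$ and $j$. It expresses the entry at $j$ through entries whose index has a zero coordinate. There are at most $|T|n^{|T|-1}\le dN/n$ such indices. ∎

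**Lemma C.2 (Separating grids).** Let $h$ be $C^1$ near $y$, and suppose that $v_a=\partial_ah_S(y)\ne0$ for all $a\in T$.

1. There are arbitrarily small $T$-grids at $y$ on which $h_S$ is injective.
2. Suppose also that $|v_a|\ge\varepsilon$ for all $a\in T$, where $0<\varepsilon\le1$, and that $\|h\|_{C^2}\le L$ on a closed cube of side at least $1/2$ containing $y$. Then for every $0<\delta\le c(d,L)\varepsilon^2$, some $T$-grid in the cube has $\delta$-separated images under $h_S$.

*Proof.* There is a unit vector $\ell$ with $|\langle\ell,v_a\rangle|\ge c_d|v_a|$ for all $a\in T$. Indeed, for small $c_d>0$, a uniformly random unit vector violates each inequality with probability less than $1/d$.

Enumerate $T$ as $a_0,a_1,\dots$, and for $\rho>0$ put

$$t_{a_s}=\pm\frac{\rho\,n^s}{|\langle\ell,v_{a_s}\rangle|}.$$

Then

$$\langle\ell,h_S(y^j)-h_S(y)\rangle=\rho\sum_s\pm j_{a_s}n^s+o(\rho),$$

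with signs that do not depend on $j$. The sums are distinct integers: for two different indices, the highest differing digit outweighs all lower ones. This proves part 1.

For part 2, point every step toward the center of the cube and take $\rho=2\delta$. The grid has diameter at most $C\rho/\varepsilon$, and the remainder is at most $C\rho^2/\varepsilon^2$. For $\delta\le c\varepsilon^2$, these are at most $1/4$ and $\rho/4$ respectively. So the grid stays in the cube, and its images are $\rho/2$-separated. ∎

We next describe the finite trace that an entangled competitor leaves on a grid. Fix $B'\ge1$ and a compact box $K$ on which $f_0$ is $C^2$ and $p$ is Lipschitz.

For $m=d$, a *$\delta$-configuration* consists of:

- points $z^j\in K$, for $j\in\Gamma$, whose projections $z^j_S$ are $\delta$-separated;
- free arrays $x^j\in\mathbb R^d$, $J^j\in\mathbb R^{d\times d}$ and $b^j\in\mathbb R$, with all entries in $[-B',B']$.

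It is an *$\eta$-witness* if, for every $j$,

$$|f(z^j)-x^j|\le\eta,\qquad \Big||\det Df(z^j)|-p(z^j)e^{-b^j}|\det J^j|\Big|\le\eta,\qquad |\det Df(z^j)|\ge\frac1{B'}.\tag{3}$$

For $m>d$, a configuration consists of the points $z^j$ and one free array $x^j\in[-B',B']^{d+1}$. It is an $\eta$-witness if the first $d+1$ coordinates of $f(z^j)$ are within $\eta$ of $x^j$ for every $j$.

The set of configurations is compact and does not depend on the perturbation.

**Lemma C.3 (Witnesses are unlikely).** Let $\lambda^2>0$ be a lower bound on the covariance eigenvalues of the values and gradients of $W_S$ at any $N$ points of $K_S$ that are $\delta$-separated. For $0<\eta\le c$,

$$\Pr\big[\|f\|_{C^2(K)}\le B'\text{ and some $\delta$-configuration is an $\eta$-witness}\big]\le C\left(\frac{\sqrt\eta}{(\sigma\lambda)^{d+1}}\right)^{N}.$$

The constants depend only on $d,K,B'$ and on the supremum and Lipschitz constant of $p$ on $K$.

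*Proof.* By Lemma C.1, the configurations lie in a bounded subset of a linear space of dimension at most

$$dN+(d^2+d+1)\frac{dN}{n}=\Big(d+\frac12\Big)N.$$

Choose a deterministic $\eta$-net consisting of $\delta$-configurations. Its size is at most $C\eta^{-(d+1/2)N}$.

Suppose first that $m=d$. When $\|f\|_{C^2(K)}\le B'$, all the expressions in (3) are $C$-Lipschitz in the configuration. If a witness exists, then some net point satisfies (3) with $\eta$ replaced by $C\eta$ and $1/B'$ by $1/(2B')$.

Fix $i\in S$. Expansion along column $i$ gives

$$\det Df(z^j)=\langle w^j,\partial_if(z^j)\rangle,$$

where the cofactor vector $w^j$ depends only on the other columns. At the net point just found, the determinants are bounded below and the columns are bounded above. Hence $|w^j|\ge c$ for all $j$.

Now fix any net point. We bound the probability that the first two conditions of (3) hold with tolerance $C\eta$ and that all $|w^j|\ge c$. Condition on the fields of the other facets. By the covariance bound, the vector of values and gradients of $\sigma W_S$ at the points $z^j_S$ has the law of $V+\sigma\lambda\xi$. Here $V$ is Gaussian, and $\xi$ is an independent standard Gaussian vector.

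Condition on $V$, and on all coordinates of $\xi$ except those belonging to values and to derivatives in direction $i$. This fixes every $w^j$. The coordinates of the vectors $f(z^j)$ and the numbers $\det Df(z^j)$ are now $(d+1)N$ independent Gaussians. If all $|w^j|\ge c$, each has standard deviation at least $c\sigma\lambda$. Each is required to lie in at most two prescribed intervals of length $C\eta$. The probability is therefore at most

$$\big(C\eta/(\sigma\lambda)\big)^{(d+1)N}.$$

For $m>d$, the same bound follows from the values of the first $d+1$ outputs alone. A union bound over the net completes the proof. ∎

For a diffeomorphism $h$, write

$$\operatorname{Dep}_y(S)=\{a\in[d]:\partial_ah_S(y)\ne0\}.$$

**Lemma C.4 (Interactions cannot cancel).** Let $f$ be a smoothed decoder with pattern $\Delta$. Almost surely, if $f$ is an embedding, then every model $(g,q)$ equivalent to $(f,p)$ satisfies

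$$\operatorname{Dep}_y(S)\in\operatorname{Pat}(g,q)\qquad\text{for all $y\in Y$ and all facets $S$ of $\Delta$},$$

where $h=f^{-1}\circ g$.

*Proof.* For fixed $K$ and $\delta$, nondegeneracy, continuity of the covariance and compactness provide some $\lambda>0$. Let $\eta\to0$ in Lemma C.3. Take a countable union over $S,T$, integers $B'$, dyadic $\delta$, and a sequence of compact boxes exhausting $Z$. Since $\|f\|_{C^2(K)}$ is finite, almost surely no $0$-witness exists for any of these choices. This event makes no reference to a competing model.

On this event, suppose that $T=\operatorname{Dep}_y(S)\notin\operatorname{Pat}(g,q)$. The set $T$ is nonempty because $Dh(y)$ is invertible. Lemma C.2 gives a $T$-grid in $Y$ on which $h_S$ is injective. For $m=d$, put

$$z^j=h(y^j),\qquad x^j=g(y^j),\qquad J^j=Dg(y^j),\qquad b^j=\log q(y^j).\tag{4}$$

The last three arrays are free, since $g$, $Dg$ and $\log q$ are $T$-free. We have $f(z^j)=x^j$. Equation (1) and the chain rule give

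$$|\det Df(z^j)|=p(z^j)e^{-b^j}|\det J^j|>0.$$

So (4) is a $0$-witness for suitable $K,B',\delta$, a contradiction. For $m>d$, the points $z^j$ and the first $d+1$ coordinates of $g(y^j)$ give a $0$-witness in the same way. ∎

### C.2 Proof of Proposition 4.1

Take $h$ from Lemma 2.3 for the pair $\{1,2\}$. A term $f_S(h_S(y))$ depends only on $y_S$ if $S$ misses this pair, and only on $y_{S\cup\{1,2\}}$ otherwise. Its number of variables grows by at most one. This proves part 1.

For part 2 with $k\ge2$, take

$$f(z)=(z_1,\dots,z_{d-1},\,z_d+z_1\cdots z_k),$$

padded with zeros if $m>d$. This is an embedding of order $k$, and $f\circ h$ has order at most $k$. For $k=1$, compare the identity with a rotation by $\pi/4$ under standard Gaussian sources. ∎

### C.3 Proof of Theorem 4.2

Work on the event of Lemma C.4, and fix an equivalent model and a point $y$. Since $\det Dh(y)\ne0$, there is a permutation $\pi$ with $\partial_{\pi(i)}h_i(y)\ne0$ for every $i$. For each set $S$ of size $k$,

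$$\pi(S)\subseteq\operatorname{Dep}_y(S)\in\operatorname{Pat}(g,q).$$

So the order is at least $k$.

Suppose that the order is $k$, and that $\partial_{\pi(l)}h_i(y)\ne0$ for some $l\ne i$. Because $1\le k\le d-1$, some $S$ of size $k$ contains $i$ and omits $l$. Then $\operatorname{Dep}_y(S)$ contains the $k+1$ elements of $\pi(S\cup\{l\})$, a contradiction.

Thus $Dh(y)$ has exactly one nonzero entry in each row and column. Their positions are locally constant by continuity, and hence constant on $Y$. Since $Y$ is a box, $h_i$ depends only on $y_{\pi(i)}$. ∎

### C.4 Proof of Theorem 4.4

Work on the event of Lemma C.4.

*Part 1.* The true model has pattern contained in $\Delta$, so it is minimal. Let $(g,q)$ be minimal, with pattern $\Delta'$. At a point $y$, choose $\pi$ as in Section C.3. Lemma C.4 and closure under subsets give $\pi(\Delta)\subseteq\Delta'$. Since $|\Delta'|\le|\Delta|$, equality holds.

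*Part 2.* For a facet $S$, the set $\pi(S)$ is maximal in $\Delta'$, so $\operatorname{Dep}_y(S)=\pi(S)$. In particular, $|\operatorname{Dep}_y(S)|=|S|$ at every $y$. By continuity, this set contains $\operatorname{Dep}_y(S)$ at all points near $y$. It is therefore locally constant, and hence constant.

After one relabeling of the coordinates of $y$, the map $h_S$ depends only on $y_S$ for every facet $S$. Consequently,

$$h_i\text{ depends only on }y_{\operatorname{cl}(i)}.\tag{5}$$

This proves recovery when $\operatorname{cl}(i)=\{i\}$.

Conversely, let $l\in\operatorname{cl}(i)\setminus\{i\}$. Put $h_i(y)=y_i+\varepsilon\chi(y_i,y_l)$ and leave the other coordinates fixed. Here $\chi$ is a nonzero smooth function with compact support in $Z_i\times Z_l$. For small $\varepsilon>0$, this is a diffeomorphism of $Z$. Set $g=f\circ h$ and define $q$ by (1).

Every facet containing $i$ contains $l$. So composition with $h$ preserves sums of functions of facets, and $\log\det Dh$ is also such a sum. The model $(g,q)$ is therefore minimal, and it does not recover $z_i$.

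*Part 3.* If $i$ has a twin, apply Lemma 2.3 to that pair. Each facet contains both indices or neither. The resulting ICA model is minimal and does not recover $z_i$.

Suppose that $i$ has no twin, and let $(g,q)$ be a minimal ICA model, labeled as in (5). Put $R=\operatorname{cl}(i)$ and $R'=R\setminus\{i\}$. For $l\in R'$, we have $\operatorname{cl}(l)\subseteq R$. Moreover $i\notin\operatorname{cl}(l)$, since otherwise $i$ and $l$ would be twins. By (5), $h_R$ depends only on $y_R$, and $h_{R'}$ only on $y_{R'}$.

The inverse of a block triangular matrix is block triangular, so $h^{-1}$ has the same two properties. Hence $h_R$ and $h_{R'}$ are diffeomorphisms between the corresponding boxes. For fixed $y_{R'}$, it follows that $y_i\mapsto h_i(y_i,y_{R'})$ is a diffeomorphism from $Y_i$ onto $Z_i$.

Apply the change-of-variables formula to the marginals on $R$ and on $R'$, and divide. Independence gives

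$$q_i(y_i)=p_i(h_i(y))\,|\partial_ih_i(y)|.$$

The sign of $\partial_ih_i$ is constant on $Y$. Let $F_i$ and $G_i$ be the distribution functions of $p_i$ and $q_i$. Integrating in $y_i$ shows that $h_i$ equals $F_i^{-1}(G_i(y_i))$ everywhere or $F_i^{-1}(1-G_i(y_i))$ everywhere. In both cases $z_i$ is recovered. ∎

### C.5 Proof of Theorem 4.5

Constants here depend only on $d,B,\nu,c_0$. In $\mathcal M(k,B)$, the latent density, the absolute Jacobian determinant and the observed density on its support all lie in $[c,C]$. We may assume $\operatorname{Lip}(\log p)\le B$. Write $Q_r=[r,1-r]^d$.

Every decoder $g$ in the class satisfies

$$\{x:|x-g(y)|<r/B\}\subseteq g(Q)\qquad\text{for }y\in Q_r.\tag{6}$$

Indeed, this ball misses $g(\partial Q)$. Its intersection with $g(Q)$ is therefore open, relatively closed and nonempty.

**Step 1: the good event.** Take $K=Q$, and take $B'$ large enough to bound $B$, $|\log q|$ and $1/|\det Dg|$ throughout the class. For $\delta\in\{1/2,1/4,\dots\}$, put

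$$\eta_\delta=c_1(\beta\delta)^2(\sigma\delta^\nu)^{2d+2}.$$

Apply Lemma C.3 with $\lambda=c_0\delta^\nu$. For small $c_1$, its bound at $\eta=\eta_\delta$ is at most $4^{-d}\beta\delta$. Sum over $S,T,\delta$. With probability at least $1-\beta$, if $(f,p)\in\mathcal M(k,B)$, then no $\delta$-configuration is an $\eta_\delta$-witness for any dyadic $\delta$.

Fix such an $f$, a competitor $(g,q)$, and any $\tau>\operatorname{TV}(P_{g,q},P_{f,p})$. Since $\operatorname{err}(g)\le1$, we may assume that $\tau^\gamma/\sqrt{\beta\sigma}$, and hence $\tau$, is below a small constant.

**Step 2: the supports nearly agree.** Let $r=C_1\tau^{1/d}$ for a large constant $C_1$. We may assume $r\le1/4$. We claim that $g(Q_r)\subseteq f(\operatorname{int}Q)$.

Suppose that $y\in Q_r$ violates this. By (6), the ball $U$ of radius $\rho=r/B$ about $g(y)$ lies in $g(Q)$. If the concentric ball of radius $\rho/2$ misses $f(Q)$, then $U\setminus f(Q)$ has volume at least $c\rho^d$.

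Otherwise, by connectedness, that smaller ball contains a point $f(z_0)$ with $z_0\in\partial Q$. Points of $f(Q)$ within $\rho/2$ of $f(z_0)$ have preimages within $B\rho/2$ of $z_0$. By Taylor's theorem, they lie within $C\rho^2$ of

$$f(z_0)+Df(z_0)(Q-z_0).$$

This set lies in a half-space with $f(z_0)$ on its boundary. For small $\rho$, the set $U\setminus f(Q)$ again has volume at least $c\rho^d$.

In both cases $\tau\ge c\rho^d$, which is false for large $C_1$. So $h=f^{-1}\circ g$ is defined near $Q_r$, and on $Q_r$ it satisfies $\|h\|_{C^2}\le C$ and $|\det Dh|\ge c$.

**Step 3: the densities nearly agree.** The function $e=q-(p\circ h)|\det Dh|$ is bounded by $C$ and is $C$-Lipschitz on $Q_r$. A change of variables gives $\int_{Q_r}|e|\le2\tau$. If $|e(y)|=t$, then $|e|\ge t/2$ on a subset of $Q_r$ of volume at least $ct^d$. Therefore

$$\sup_{Q_r}|e|\le C\tau^{1/(d+1)}.\tag{7}$$

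**Step 4: few Jacobian columns are large.** Let $|S|=k$, $|T|=k+1$ and $0<\varepsilon\le1$. Suppose that, at some $y\in Q_r$, we have $|\partial_ah_S(y)|\ge\varepsilon$ for all $a\in T$.

Lemma C.2 gives a grid in $Q_r$ whose images under $h_S$ are $\delta$-separated, for some dyadic $\delta\ge c\varepsilon^2$. The competitor has order at most $k$, so (4) is a $\delta$-configuration. By (7), it is a $C\tau^{1/(d+1)}$-witness. Step 1 then forces

$$C\tau^{1/(d+1)}>\eta_\delta\ge c\,\beta^2\sigma^{2d+2}\varepsilon^{4+4\nu(d+1)}.$$

Since $\nu\ge1$ and $\beta,\sigma\le1$, this implies

$$\varepsilon<\varepsilon_0:=C_2\,\tau^\gamma/\sqrt{\beta\sigma}.$$

By Step 1 we may assume that $\varepsilon_0$ is small. Thus, at every point of $Q_r$ and for every $S$ of size $k$, at most $k$ indices $a$ satisfy $|\partial_ah_S|\ge\varepsilon_0$.

**Step 5: recovery.** At each $y\in Q_r$, the determinant of $Dh$ is bounded below and its entries are bounded above. So some permutation $\pi$ has $|\partial_{\pi(i)}h_i(y)|\ge c_2$ for all $i$, and we may assume $\varepsilon_0<c_2/2$.

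For $l\ne i$, choose $S$ of size $k$ that contains $i$ and omits $l$. The $k$ indices in $\pi(S)$ exhaust the allowance of Step 4, so $|\partial_{\pi(l)}h_i(y)|<\varepsilon_0$. The gap between large and small entries makes $\pi$ locally constant, and hence constant on $Q_r$.

For $t\in[r,1-r]$, let $\varphi_i(t)$ be the value of $h_i$ at the point whose $\pi(i)$-th coordinate is $t$ and whose other coordinates are $1/2$. This function is monotone. Extend it by its endpoint values to $[0,1]$. Integrating the small derivatives gives

$$|h_i(y)-\varphi_i(y_{\pi(i)})|\le d\varepsilon_0\qquad\text{on }Q_r.$$

Finally, $P_{f,p}$ gives mass at most $Cr+\tau$ to the complement of $g(Q_r)$. Hence

$$\operatorname{err}(g)\le d\varepsilon_0+Cr+\tau\le C\tau^\gamma/\sqrt{\beta\sigma}.$$

Let $\tau$ decrease to the total variation distance. ∎

### C.6 Proof of Corollary 5.1

We use two standard results.

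- A uniformly bounded, uniformly Lipschitz class on $[0,1]^k$ has a $\zeta$-net in the supremum norm of log-cardinality $O(\zeta^{-k})$ (Kolmogorov & Tikhomirov, 1959).
- Given $L\ge2$ candidate densities $P_l$ and $M$ samples from a density $P$, the minimum distance estimate satisfies $\mathbb E\operatorname{TV}(\hat P,P)\le3\min_l\operatorname{TV}(P_l,P)+C\sqrt{(\log L)/M}$ (Yatracos, 1985; Devroye & Lugosi, 2001, Chapters 6–7).

Give $\mathcal M(k,B)$ the metric $\|g-g'\|_{C^1}+\|\log q-\log q'\|_\infty$. By (2), each of $g$, $Dg$ and $\log q$ is a sum of boundedly many uniformly bounded, uniformly Lipschitz functions of at most $k$ variables. The class therefore contains a $\zeta$-net of log-cardinality at most $C\zeta^{-k}$.

Next, consider two models at distance at most $\zeta$, with $\zeta$ small. For $y\in Q_{2B\zeta}$, property (6) gives $g(y)=g'(y')$ for some $y'$, and the lower Lipschitz bound gives $|y-y'|\le C\zeta$. The observed densities at this point are $q(y)/|\det Dg(y)|$ and $q'(y')/|\det Dg'(y')|$, which differ by at most $C\zeta$. The rest of $g(Q)$ has $P_{g,q}$-mass at most $C\zeta$. So the two laws are within $C\zeta$ in total variation.

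Apply the minimum distance estimate to the net with $\zeta=M^{-1/(k+2)}$. The triangle inequality gives

$$\mathbb E\operatorname{TV}(P_{\hat g,\hat q},P_{f,p})\le4\alpha+CM^{-1/(k+2)}.$$

Theorem 4.5 holds simultaneously for all members of the class, so it applies to $(\hat g,\hat q)$. Jensen's inequality completes the proof. ∎
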